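# A quadratic Lagrangian and penalty-independent error estimates for optimal control of the obstacle problem with a regular free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking-type optimal control of the obstacle problem for the Laplacian with an unconstrained distributed control. At a local minimizer with strict complementarity, a regular free boundary, and smooth data near the contact set, we prove a Lagrange multiplier rule for the constraints $\lambda(u-\psi)=0$ and $\lambda\nabla(u-\psi)=0$. The Lagrangian is a quadratic polynomial on $L^2\times H^1_0$, and the multipliers are smooth across the free boundary. If quadratic growth also holds, then the error of every sufficiently close approximation is equivalent to the energy error of one obstacle problem plus the norm of one explicit linear residual, up to the approximation error of the multipliers. The Lagrangian then gives the optimal value up to the square of this estimator. No constant depends on a mesh or a penalty parameter. Under the same assumptions, the regularization error estimator of Meyer, Rademacher and Wollner is correct up to $o(1/\gamma)$ along minimizers of the penalized problems. A one-dimensional example shows that the remainder of their dual weighted residual representation is not negligible unless mesh size and penalty parameter $\gamma$ are coupled.

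**Key words.** obstacle problem, optimal control, Lagrange multipliers, a posteriori error estimates, DWR method, inner variations

**AMS subject classifications.** 49K20, 65K15, 65N15

## 1. Introduction.

The subject of this paper is a posteriori error control for optimization problems constrained by the obstacle problem. Meyer, Rademacher and Wollner [18] replace the obstacle by a cubic penalty with parameter $\gamma$. They estimate the regularization error through the derivative of the central path, and the discretization error by the dual weighted residual (DWR) method [2]. Their algorithm performs well, but two steps remain unproved. The first estimator rests on a formal extrapolation. The second neglects a remainder containing the factor $\gamma^3$, and they ask whether it can be controlled independently of $\gamma$ or whether mesh size and $\gamma$ must be coupled.

Energy norm estimates for the obstacle problem alone are well developed [4, 22], and so is the a posteriori analysis of control problems with a linear state equation [10]. Less is known for control of the obstacle problem. The residual estimator of [9] is reliable and efficient up to consistency errors, which involve the unknown solution and are approximated heuristically. The goal-oriented representations of [5, 12] contain similar complementarity terms. The common difficulty is that the adjoint state has a kink at the free boundary, and that the multiplier of the state constraint has a surface part there.

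We avoid both singularities by changing the Lagrangian. Let $y=u-\psi$ be the gap and $\lambda$ the contact force. Every feasible point satisfies $\lambda y=0$ and also the redundant equation $\lambda\nabla y=0$. We attach a function $\beta$ and a vector field $\xi$ to these equations. After an integration by parts, the Lagrangian is a continuous quadratic polynomial on $L^2\times H^1_0$. The adjoint state becomes $\beta y+\xi\cdot\nabla y$, so its kink is supplied by the state and need not be approximated separately.

For the Laplacian, a tracking-type objective, and no control constraints, we prove the following.

1. Such multipliers exist, and are smooth near the contact set, at every local minimizer with strict complementarity, a regular free boundary, and data that are smooth near that set (Theorem 3.3). This gives an exact error identity whose remainder is a fixed quadratic form.
2. Under quadratic growth, the resulting estimator is locally reliable for control and state, and a corrected objective value is accurate to its square. Under the hypotheses of item 1 it is also efficient, up to the approximation error of the multipliers (Theorem 4.1). The approximations are arbitrary, so regularization, discretization and iteration errors are covered at once.
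3. Under the hypotheses of items 1 and 2, the undiscretized regularization error estimator of [18] captures the exact first-order term of the error along penalized minimizers (Theorem 5.2).
4. In a one-dimensional example satisfying all these hypotheses, the DWR remainder of [18] is at least a fixed fraction of the error when $\gamma$ is large relative to the mesh (Theorem 6.1).

Several ingredients have precedents. The integration by parts is the classical Rellich identity. Volume forms of this kind are known to improve the accuracy of shape gradients [13]. Redundant quadratic constraints were used to strengthen Lagrangian duality by Shor [21]. A constant $\beta$, without $\xi$, appears in the sufficient optimality conditions of [1, 7, 16], and the failure of classical multiplier rules is discussed in [3]. Regularization errors are bounded a priori in [20], and expanded formally for American options in [14]. To our knowledge, the multiplier rule with $\xi$ and its consequences are new.

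Section 2 fixes the setting and Section 3 proves the multiplier rule. Sections 4 and 5 treat the total error and the regularization error. Section 6 contains the example, and Section 7 lists what remains open.

## 2. Problem formulation and standing assumptions.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $\alpha>0$, $u_d,q_d\in L^\infty(\Omega)$, and $\psi\in W^{2,\infty}(\Omega)$ with $\psi<0$ on $\partial\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $c_P$ for the Poincaré constant. With $K=\{v\in H^1_0(\Omega):v\ge\psi\}$, consider

$$
\left.\begin{aligned}\min\ \ &J(q,u)=\tfrac12\|u-u_d\|^2+\tfrac\alpha2\|q-q_d\|^2\\ \text{s.t.}\ \ &u\in K,\quad(\nabla u,\nabla(v-u))\ge(q,v-u)\quad\forall v\in K.\end{aligned}\right\}\tag{P}
$$

Let $S$ be the solution operator of the variational inequality, and put $F(q)=J(q,S(q))$. We work in

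$$X=L^2(\Omega)\times H^1_0(\Omega),\qquad\|(q,u)\|_X^2=\|q\|^2+\|\nabla u\|^2 .$$

For any $x=(q,u)\in X$ we write $y=u-\psi$ and $f=q+\Delta\psi$. We call $x$ *feasible* if $u=S(q)$. A bar refers to a fixed feasible pair $\bar x$.

We use three known facts.

- For feasible $x$, the contact force $\lambda=-\Delta y-f$ satisfies $0\le\lambda\le|f|$ and $\lambda y=0$ a.e. [19].
- Solutions of the homogeneous Dirichlet problem with $L^2$ data on a Lipschitz domain lie in $W^{1,s}_0$ for some $s>3$ [15]. In particular $S(q)\in W^{1,3}_0(\Omega)\cap C(\overline\Omega)\cap H^2_{\rm loc}(\Omega)$.
- The map $S:H^{-1}(\Omega)\to H^1_0(\Omega)$ is nonexpansive and directionally differentiable [17]. Its derivative at $\bar q$ solves the variational inequality on the cone of all $z\in H^1_0(\Omega)$ with $z\ge0$ quasi-everywhere on $\{\bar y=0\}$ and $(\bar\lambda,z)=0$.

The contact set $\mathcal A=\{\bar y=0\}$ is compact in $\Omega$. Put $\mathcal I=\Omega\setminus\mathcal A$ and $\Gamma=\partial\mathcal A$. The following two assumptions are invoked explicitly where needed.

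**Assumption 1.** *The set $\mathcal A$ is the closure of an open set with $C^{1,\sigma}$ boundary, $0<\sigma<1$. We have $\bar\lambda\ge c>0$ a.e. on $\mathcal A$. The data $\psi,u_d,q_d$ are $C^\infty$ near $\mathcal A$.*

**Assumption 2.** *There is $\kappa>0$ with $F(q)\ge F(\bar q)+\kappa\|q-\bar q\|^2$ for all $q$ in an $L^2$-neighborhood of $\bar q$.*

The geometric condition in Assumption 1 describes a free boundary consisting of regular points in the sense of Caffarelli [6]. Under Assumption 1 the cone above is $H^1_0(\mathcal I)$. Define $\bar p\in H^1_0(\mathcal I)$ by $-\Delta\bar p=\bar u-u_d$ in $\mathcal I$, and extend it by zero. Then $F$ is Gâteaux differentiable at $\bar q$. If $\bar q$ is a local minimizer, it follows that

$$\alpha(\bar q-q_d)+\bar p=0.\tag{2.1}$$

We denote the outer unit normal of $\mathcal A$ by $\nu$. Normal derivatives on $\Gamma$ are taken from $\mathcal I$.

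## 3. A quadratic Lagrangian and its multipliers.

Let $Z$ be the space of pairs $m=(\xi,\beta)$, where $\xi$ is a Lipschitz vector field vanishing on $\partial\Omega$ and $\beta\in W^{1,3}_0(\Omega)\cap L^\infty(\Omega)$. We use the norms

$$\|m\|_Z=\|\xi\|_{W^{1,\infty}}+\|\beta\|_{W^{1,3}}+\|\beta\|_{L^\infty},\qquad|m|=\|\xi\|_{W^{1,\infty}}+\|\beta\|_{H^1}.$$

Put $T_mz=\beta z+\xi\cdot\nabla z$. For $(r,z)\in L^2(\Omega)\times H^1(\Omega)$ define

$$b_m(r,z)=\int_\Omega\nabla z\cdot\big(D\xi-\tfrac12(\operatorname{div}\xi)I\big)\nabla z+\nabla z\cdot\nabla(\beta z)-r\,T_mz .\tag{3.1}$$

Since $H^1\hookrightarrow L^6$, this is a bounded quadratic form of norm at most $C\|m\|_Z$, and it is linear in $m$. Our Lagrangian and its quadratic part are

$$\mathcal M_m(x)=J(x)-b_m(f,y),\qquad\mathcal Q_m(r,z)=\tfrac\alpha2\|r\|^2+\tfrac12\|z\|^2-b_m(r,z).$$

Thus, for all $x,x'\in X$,

$$\mathcal M_m(x')=\mathcal M_m(x)+\mathcal M_m'(x)(x'-x)+\mathcal Q_m(x'-x).\tag{3.2}$$

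**Lemma 3.1.** *If $z\in H^1(\Omega)$ and $\Delta z\in L^2(\Omega)$, then $b_m(r,z)=(-\Delta z-r,T_mz)$. In particular, $\mathcal M_m(x)=J(x)$ for every feasible $x$ and every $m\in Z$.*

*Proof.* The terms with $\beta$ agree because $\beta z\in H^1_0(\Omega)$. If $\xi$ has compact support, then $z\in H^2_{\rm loc}$ gives

$$(-\Delta z,\xi\cdot\nabla z)=\int_\Omega\nabla z\cdot D\xi\,\nabla z+\tfrac12\xi\cdot\nabla|\nabla z|^2,$$

and we integrate the last term by parts. A general $\xi$ is bounded by $C\operatorname{dist}(\cdot,\partial\Omega)$. It can therefore be cut off with uniformly bounded derivatives, and dominated convergence applies.

If $x$ is feasible, then $b_m(f,y)=(\lambda,T_my)$. This vanishes because $\lambda=0$ a.e. on $\{y>0\}$ and $\nabla y=0$ a.e. on $\{y=0\}$. □

We call $m\in Z$ a *multiplier* for $\bar x$ if $\mathcal M_m'(\bar x)=0$. Polarizing Lemma 3.1 gives, for $r\in L^2(\Omega)$ and $z\in C_c^\infty(\Omega)$,

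$$\mathcal M_m'(\bar x)(r,z)=\big(\alpha(\bar q-q_d)+T_m\bar y,\,r\big)+(\bar u-u_d,z)+(T_m\bar y,\Delta z)-(\bar\lambda,T_mz).\tag{3.3}$$

The construction of a multiplier needs the following regularity result. Its proof is a standard bootstrap and is given in Appendix A.

**Lemma 3.2.** *Let Assumption 1 and (2.1) hold. Then $\Gamma$ is $C^\infty$, and $\bar y,\bar p$ are $C^\infty$ up to $\Gamma$ from $\mathcal I$. On $\mathcal A$ we have $\bar\lambda=\ell:=-\Delta\psi-q_d$. On $\Gamma$ we have $\nabla\bar y=0$ and $\partial_\nu^2\bar y=\ell$.*

**Theorem 3.3.** *Let Assumption 1 and (2.1) hold. Then $\bar x$ has a multiplier $\bar m=(\xi,\beta)$ such that $\xi\in C_c^\infty(\Omega)^d$ and $\beta$ is $C^\infty$ near $\mathcal A$. With $\bar\mu=\bar u-u_d+\Delta\bar p$, it satisfies*

$$\bar p=\beta\bar y+\xi\cdot\nabla\bar y,\qquad\bar\mu=\beta\bar\lambda-\operatorname{div}(\bar\lambda\xi)\quad\text{in }\mathcal D'(\Omega).\tag{3.4}$$

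*Proof.* By (2.1) and (3.3), it suffices to solve (3.4).

*Construction near $\Gamma$.* Let $\varrho$ be the signed distance to $\Gamma$, positive in $\mathcal I$, and extend the normal by $\nu=\nabla\varrho$. For small $\varrho\ge0$, Lemma 3.2 allows us to write

$$\bar y=\varrho^2Y,\qquad\bar p=\varrho P,\qquad\partial_\nu\bar y=\varrho G$$

with smooth $Y,P,G$. On $\Gamma$ we have $G=2Y=\ell>0$ and $P=\partial_\nu\bar p$. Extend $Y,P,G$ smoothly to a two-sided collar of $\Gamma$ on which $Y,G,\ell$ are positive. Put $\vartheta=\varrho Y/G$ and $g=\psi-u_d$. For a smooth function $k$ on the collar, let

$$\xi_k=(P/G-k\vartheta)\,\nu .$$

For every choice of $k$,

$$k\bar y+\xi_k\cdot\nabla\bar y=\bar p\quad\text{for }\varrho\ge0,\qquad\ell\,\xi_k\cdot\nu=\partial_\nu\bar p\quad\text{on }\Gamma.\tag{3.5}$$

We choose $k$ such that, in addition,

$$k\ell-\operatorname{div}(\ell\xi_k)=g.\tag{3.6}$$

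Written out, this equation is

$$\ell\vartheta\,\partial_\nu k+\big(\ell+\operatorname{div}(\ell\vartheta\nu)\big)k=g+\operatorname{div}(\ell P\nu/G).$$

Division by $\ell Y/G$ gives $\varrho\,\partial_\nu k+c\,k=g_1$ with smooth $c$ and $g_1$. On $\Gamma$ we have $Y/G=\frac12$ and $\operatorname{div}(\ell\vartheta\nu)=\frac12\ell$, so $c=3$ there. On each normal line define

$$E(\varrho)=\int_0^\varrho\frac{c(t)-3}{t}\,dt,\qquad k(\varrho)=e^{-E(\varrho)}\int_0^1t^2\,(e^Eg_1)(t\varrho)\,dt .$$

Both functions are smooth on the whole collar. Moreover $(\varrho^3e^Ek)'=\varrho^2e^Eg_1$, which gives (3.6).

*Extension to $\Omega$.* Let $\xi=\chi\xi_k$, where $\chi$ is smooth, compactly supported in the collar, and equal to one near $\Gamma$. Define

$$\beta=\frac{\bar p-\xi\cdot\nabla\bar y}{\bar y}\ \text{ in }\mathcal I,\qquad\beta=\frac{g+\operatorname{div}(\ell\xi)}{\ell}\ \text{ on }\mathcal A.\tag{3.7}$$

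By (3.5) and (3.6), both expressions equal $k$ near $\Gamma$. Hence $\beta$ is smooth near $\mathcal A$. Away from $\mathcal A$, the function $\bar y$ is bounded below by a positive constant, and $\bar y,\bar p\in W^{1,3}\cap L^\infty$. Since $\bar p$ and $\xi$ vanish on $\partial\Omega$, we obtain $(\xi,\beta)\in Z$.

*Verification.* The first equation in (3.4) holds in $\mathcal I$ by (3.7), and both of its sides vanish on $\mathcal A$. For $z\in C_c^\infty(\Omega)$, Green's formula in $\mathcal I$ gives

$$\langle\bar\mu,z\rangle=\int_{\mathcal A}gz+\int_\Gamma\partial_\nu\bar p\,z .$$

The divergence theorem on $\mathcal A$ gives

$$(\bar\lambda,T_{\bar m}z)=\int_{\mathcal A}\big(\beta\ell-\operatorname{div}(\ell\xi)\big)z+\int_\Gamma\ell\,\xi\cdot\nu\,z .$$

The right-hand sides coincide by (3.7) and (3.5). □

**Corollary 3.4.** *If $\bar m$ is a multiplier for $\bar x$, then every $x\in X$, feasible or not, satisfies*

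$$J(x)-J(\bar x)=b_{\bar m}(f,y)+\mathcal Q_{\bar m}(x-\bar x).\tag{3.8}$$

*For feasible $x$ this reads $F(q)-F(\bar q)=\mathcal Q_{\bar m}(x-\bar x)$.*

*Proof.* Apply (3.2) at $\bar x$ and use Lemma 3.1. □

Identity (3.8) is a weighted residual representation. The term $b_{\bar m}(f,y)$ is the residual $-\Delta u-q$ tested with $\beta y+\xi\cdot\nabla y$, in a form that makes sense for all $u\in H^1_0(\Omega)$. The remainder is at most $C\|x-\bar x\|_X^2$, however $x$ was obtained.

**Remark 1.** The vector field is indispensable. Dividing the first equation of (3.4) by $\varrho$ shows that every multiplier satisfies $\bar\lambda\,\xi\cdot\nu=\partial_\nu\bar p$ on $\Gamma$. Some nondegeneracy is also necessary: a multiplier forces $|F(q)-F(\bar q)|\le C\|q-\bar q\|^2$, so none exists at a kink of $F$.

## 4. A posteriori estimation of the total error.

For an approximation $x=(q,u)\in X$ and a trial multiplier $m\in Z$, put

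$$\eta_s=\|\nabla(u-S(q))\|,\qquad\eta_d=\|\mathcal M_m'(x)\|_{X^*},\qquad\eta=\eta_s+\eta_d .$$

Here $\eta_s$ is the energy error of a single obstacle problem with known load, and $\eta_d$ is the norm of an explicit linear functional. We discuss their evaluation at the end of the section.

**Theorem 4.1.** *Let $R>0$.*

1. *Let Assumption 2 hold. There are $\delta,C>0$ such that, whenever $\|x-\bar x\|_X\le\delta$ and $\|m\|_Z\le R$,*
$$\|x-\bar x\|_X\le C\eta,\qquad|J(\bar x)-\mathcal M_m(x)|\le C\eta^2.\tag{4.1}$$
2. *Let $\bar x$ have a multiplier $\bar m$, as it does under Assumption 1 and (2.1). Then, for all $x\in X$ and $\|m\|_Z\le R$,*
$$\eta\le C\big(\|x-\bar x\|_X+|m-\bar m|\big).\tag{4.2}$$

*The constants depend only on $R$, $\bar x$ and the data of* (P).

*Proof. Reliability.* Suppose that the first estimate in (4.1) fails. Then there are $x_n\to\bar x$ and $m_n$ with $\|m_n\|_Z\le R$ and

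$$t_n:=\|x_n-\bar x\|_X>0,\qquad\eta(x_n,m_n)=o(t_n).$$

Replacing $x_n$ by $(q_n,S(q_n))$ changes $t_n$ and $\eta_d$ by at most $C\eta_s=o(t_n)$. We may therefore assume that $x_n$ is feasible. Write $x_n-\bar x=t_n(r_n,z_n)$.

Pass to a subsequence with $r_n\rightharpoonup r$ in $L^2$, so that $r_n\to r$ in $H^{-1}$. Since $S$ is Lipschitz and directionally differentiable,

$$z_n\to z:=S'(\bar q;r)\quad\text{strongly in }H^1_0(\Omega).\tag{4.3}$$

We may also assume that $m_n=(\xi_n,\beta_n)$ converges to some $m=(\xi,\beta)\in Z$ in the following sense:

- $\xi_n\to\xi$ uniformly, and $D\xi_n\to D\xi$ weak-$*$ in $L^\infty$;
- $\beta_n\to\beta$ weakly in $W^{1,3}$, weak-$*$ in $L^\infty$, and strongly in $L^3$.

For fixed arguments, the bilinear form of $b_{m_n}$ then converges to that of $b_m$. Together with $\mathcal M_{m_n}'(x_n)\to0$, this gives $\mathcal M_m'(\bar x)=0$. So $m$ is a multiplier, and Corollary 3.4 yields

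$$F(q_n)-F(\bar q)=t_n^2\,\mathcal Q_m(r_n,z_n).$$

Next, expand $\mathcal M_{m_n}$ around $x_n$ by (3.2). Both $x_n$ and $\bar x$ are feasible, so

$$F(q_n)-F(\bar q)=t_n\mathcal M_{m_n}'(x_n)(r_n,z_n)-t_n^2\,\mathcal Q_{m_n}(r_n,z_n).$$

The first term on the right is $o(t_n^2)$. Adding the two equations, we obtain

$$2\big(F(q_n)-F(\bar q)\big)=t_n^2\,b_{m_n-m}(r_n,z_n)+o(t_n^2).\tag{4.4}$$

We claim that $b_{m_n-m}(r_n,z_n)\to0$. By (4.3) we may replace $z_n$ by $z$. The terms of (3.1) without $r_n$ then tend to zero by weak convergence. The last term does too, because $r_n$ is bounded and $T_{m_n-m}z\to0$ in $L^2$.

Hence $F(q_n)-F(\bar q)=o(t_n^2)$. Since $t_n\le(1+c_P^2)^{1/2}\|q_n-\bar q\|$, this contradicts Assumption 2.

*The optimal value.* We have $J(\bar x)=\mathcal M_m(\bar x)$ for every $m$. By (3.2),

$$|J(\bar x)-\mathcal M_m(x)|\le\eta_d\|x-\bar x\|_X+C\|x-\bar x\|_X^2\le C\eta^2 .$$

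*Efficiency.* The Lipschitz continuity of $S$ gives $\eta_s\le C\|x-\bar x\|_X$. Moreover,

$$\eta_d\le C\|x-\bar x\|_X+\|\mathcal M_m'(\bar x)-\mathcal M_{\bar m}'(\bar x)\|_{X^*}.$$

The last functional depends linearly on $m-\bar m=:(\xi,\beta)$. The contribution of $\xi$ is at most $C\|\xi\|_{W^{1,\infty}}$. By (3.3), the contribution of $\beta$ is

$$(r,z)\mapsto(\beta\bar y,r)-(\nabla(\beta\bar y),\nabla z)-(\bar\lambda,\beta z).$$

Its norm is at most $C\|\beta\|_{H^1}$, since $\bar y\in W^{1,3}\cap L^\infty$ and $\bar\lambda\in L^2$. □

Reliability is necessarily local, since (P) may have several local minimizers. The following variant is global. Its hypothesis involves only the computed multiplier.

**Proposition 4.2.** *Let $B$ bound the norm on $X$ of the symmetric bilinear form of $b_m$. Put $L=(1+c_P^2)^{1/2}$ and $\tilde\eta=\eta_d+(c_P^2+2B)\eta_s$. Suppose that $\kappa_m:=\alpha/2-L^2B>0$. Then every global minimizer $q^*$ of $F$ satisfies*

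$$\|q^*-q\|\le\frac{L\tilde\eta}{\kappa_m},\qquad|F(q^*)-\mathcal M_m(x)|\le\frac{L^2\tilde\eta^2}{4\kappa_m}+\tilde\eta\,\eta_s .$$

*Proof.* At $\tilde x=(q,S(q))$ we have $\|\mathcal M_m'(\tilde x)\|_{X^*}\le\tilde\eta$. By (3.2) and Lemma 3.1, every $q'$ satisfies

$$F(q')\ge F(q)-L\tilde\eta\|q'-q\|+\kappa_m\|q'-q\|^2.\tag{4.5}$$

Taking $q'=q^*$ gives the first bound and $0\le F(q)-F(q^*)\le L^2\tilde\eta^2/(4\kappa_m)$. Finally, expanding around $x$ gives $|F(q)-\mathcal M_m(x)|\le\tilde\eta\,\eta_s$. □

**Remark 2.** Assumptions 1 and 2 allow any smooth contact set and either sign of $\partial_\nu\bar p$. To see this, let $\Omega$ and $\mathcal A$ be smooth and $\psi=-1$. Choose smooth functions $Y_0,P_0,\ell_0$ on $\overline\Omega$ such that

- $Y_0=\varrho^2/2$ near $\Gamma$, $Y_0>0$ in $\mathcal I$, and $Y_0=1$ on $\partial\Omega$;
- $P_0=0$ on $\Gamma\cup\partial\Omega$;
- $\ell_0=\Delta Y_0$ in $\mathcal I$, and $\ell_0>0$ on $\mathcal A$.

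Put $q_d=P_0/\alpha-\ell_0$ and $u_d=\psi+Y_0+\Delta P_0$. For large $\alpha$, the functions $\bar y=Y_01_{\mathcal I}$ and $\bar p=P_01_{\mathcal I}$ satisfy Assumption 1 and (2.1). The multiplier of Theorem 3.3 stays bounded as $\alpha\to\infty$. Hence (4.5) with $\tilde\eta=0$ shows that, for large $\alpha$, $\bar q$ is the unique global minimizer and satisfies Assumption 2.

**Evaluation of the estimator.** In (4.1) and Proposition 4.2, $\eta_s$ may be replaced by any upper bound, such as those of [4, 22]. The efficiency of this part is then that of the chosen obstacle estimator. For the iterates of [18], the following bound is convenient. With $\hat\lambda=[\gamma(\psi-u)^+]^3$,

$$\eta_s\le2\|\nabla(\psi-u)^+\|+\|\Delta u+q+\hat\lambda\|_{H^{-1}}.\tag{4.6}$$

Indeed, put $\hat u=\max(u,\psi)$ and $e=\hat u-S(q)$, and let $\lambda$ be the contact force of $S(q)$. Then $(\hat\lambda-\lambda,e)\le(\hat\lambda,\hat u-\psi)=0$. Hence $\|\nabla e\|\le\|\Delta\hat u+q+\hat\lambda\|_{H^{-1}}$, and (4.6) follows from the triangle inequality.

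For Lipschitz $\beta$, the dual part is

$$\eta_d^2=\|\alpha(q-q_d)+\beta y+\xi\cdot\nabla y\|^2+\|g_0+\operatorname{div}\mathbf g\|_{H^{-1}}^2,$$

where

$$g_0=u-u_d+\beta f-\nabla\beta\cdot\nabla y,\qquad\mathbf g=\big(D\xi+D\xi^\top+(2\beta-\operatorname{div}\xi)I\big)\nabla y+y\nabla\beta-f\xi .$$

The $H^{-1}$-norms are energies of linear Poisson problems. For instance, the last one is at most $\|\mathbf g-\tau\|+c_P\|g_0+\operatorname{div}\tau\|$ for every $\tau\in H(\operatorname{div})$.

The residual is affine in $m$. Minimizing $\eta_d$ over finite element functions with $\|m\|_Z\le R$ is therefore a convex problem, and for its solution (4.2) holds with the best approximation error of $\bar m$ in that set. The free boundary need not be resolved by this space. For example, on a convex polyhedral domain with shape-regular meshes, the multiplier (3.7) lies in $C_c^\infty\times H^2$. For large enough $R$, its best approximation error by linear elements is then $O(h)$.

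## 5. A posteriori estimation of the regularization error.

As in [18], let $S_\gamma(q)$ solve

$$-\Delta u=q+v^3,\qquad v=\gamma(\psi-u)^+,$$

and put $F_\gamma(q)=J(q,S_\gamma(q))$. For a family $q_\gamma$, write $x_\gamma=(q_\gamma,u_\gamma)$ with $u_\gamma=S_\gamma(q_\gamma)$, and set $\lambda_\gamma=v_\gamma^3$ and $D_\gamma=3\gamma v_\gamma^2$. The adjoint state $p_\gamma\in H^1_0(\Omega)$ solves

$$-\Delta p_\gamma+\mu_\gamma=u_\gamma-u_d,\qquad\mu_\gamma=D_\gamma p_\gamma .$$

The estimator [18, (4.12)] is $\gamma(\langle\dot u_\gamma,\mu_\gamma\rangle+\langle\dot\lambda_\gamma,p_\gamma\rangle)$, where dots denote derivatives along the path. Since $\dot\lambda_\gamma=3\lambda_\gamma/\gamma-D_\gamma\dot u_\gamma$, the path derivative cancels, and the estimator equals

$$\eta_\gamma=3(\lambda_\gamma,p_\gamma).\tag{5.1}$$

We take (5.1) as its definition. No differentiability of the path is then required.

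**Lemma 5.1.** *If $q_\gamma\to\bar q$ in $L^2(\Omega)$, then*

$$v_\gamma\to\bar\lambda^{1/3}\ \text{in }L^6,\qquad\|\nabla v_\gamma\|^2=o(\gamma),\qquad\|\nabla(u_\gamma-S(q_\gamma))\|^2=o(1/\gamma).$$

*Proof.* We have $v_\gamma\in H^1_0\cap L^\infty$. Testing $-\Delta y_\gamma=f_\gamma+\lambda_\gamma$ with $v_\gamma^3$ and with $v_\gamma$ gives

$$\|\lambda_\gamma\|^2\le-(f_\gamma,\lambda_\gamma),\qquad\gamma^{-1}\|\nabla v_\gamma\|^2=-(f_\gamma+\lambda_\gamma,v_\gamma).\tag{5.2}$$

Let $\tilde y_\gamma,\tilde\lambda_\gamma$ be the gap and contact force of $S(q_\gamma)$. Complementarity and $y_\gamma\ge-v_\gamma/\gamma$ imply

$$\|\nabla(u_\gamma-S(q_\gamma))\|^2=(\lambda_\gamma-\tilde\lambda_\gamma,y_\gamma-\tilde y_\gamma)\le\gamma^{-1}(\tilde\lambda_\gamma-\lambda_\gamma,v_\gamma).\tag{5.3}$$

Both forces are bounded in $L^2$. Thus $u_\gamma\to\bar u$ in $H^1_0$, and both forces converge weakly to $\bar\lambda$ in $L^2$.

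We have $\bar f+\bar\lambda=-\Delta\bar y=0$ a.e. on $\mathcal A$. So the first relation in (5.2) gives $\limsup\|\lambda_\gamma\|^2\le\|\bar\lambda\|^2$. Hence $\lambda_\gamma\to\bar\lambda$ strongly, which gives the first claim. The other two follow by passing to the limit in (5.2) and (5.3). □

**Theorem 5.2.** *Let Assumptions 1 and 2 hold. Suppose that $q_\gamma\to\bar q$ in $L^2(\Omega)$ and $F_\gamma(q_\gamma)\le F_\gamma(\bar q)$. Then $\|x_\gamma-\bar x\|_X=o(\gamma^{-1/2})$, and*

$$\lim_{\gamma\to\infty}\gamma\big(J(\bar x)-J(x_\gamma)\big)=\lim_{\gamma\to\infty}\gamma\,\eta_\gamma=c_0:=\int_{\mathcal A}\bar\lambda^{1/3}(\bar u-u_d)+\frac34\int_\Gamma\bar\lambda^{1/3}\partial_\nu\bar p .$$

*In particular, the effectivity index of $\eta_\gamma$ tends to one if $c_0\ne0$.*

The hypotheses on $q_\gamma$ hold for global minimizers of $F_\gamma$ that converge to $\bar q$. They also hold for minimizers over a small closed ball around $\bar q$.

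*Proof. The error.* Let $\bar m=(\xi,\beta)$ be given by Theorem 3.3, and put $\omega=\beta-\frac14\operatorname{div}\xi$. If $u=S_\gamma(q)$, then $y=-v/\gamma$ on $\{v>0\}$. Lemma 3.1 therefore gives $b_{\bar m}(f,y)=-\gamma^{-1}\int\omega v^4$. Thus (3.8) becomes, for all $q$ and $\gamma$,

$$F_\gamma(q)=F(\bar q)+\mathcal Q_{\bar m}\big((q,S_\gamma(q))-\bar x\big)-\frac1\gamma\int_\Omega\omega v^4.\tag{5.4}$$

On $\mathcal A$, (3.7) gives

$$\omega\ell^{4/3}=\ell^{1/3}g+\tfrac34\operatorname{div}(\ell^{4/3}\xi).$$

Together with (3.5) and Lemma 5.1, this shows $\int\omega v_\gamma^4\to c_0$.

Applying Lemma 5.1 to the constant family $\bar q$, we obtain from (5.4)

$$F_\gamma(\bar q)=F(\bar q)-c_0/\gamma+o(1/\gamma).$$

For the family $q_\gamma$, Lemma 5.1, Corollary 3.4 and Assumption 2 give

$$\begin{aligned}\mathcal Q_{\bar m}(x_\gamma-\bar x)&=F(q_\gamma)-F(\bar q)+o(\gamma^{-1/2})\|q_\gamma-\bar q\|+o(1/\gamma)\\&\ge\tfrac\kappa2\|q_\gamma-\bar q\|^2-o(1/\gamma).\end{aligned}$$

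Insert this into (5.4) and use $F_\gamma(q_\gamma)\le F_\gamma(\bar q)$. It follows that $\|q_\gamma-\bar q\|^2=o(1/\gamma)$. This proves the rate for $x_\gamma$ and, by (5.4), the first limit.

*The estimator.* For fixed $q$, the map $\gamma\mapsto S_\gamma(q)\in H^1_0\cap L^\infty$ is $C^1$ by the implicit function theorem. At $q=q_\gamma$, the function $z=\gamma\,\partial_\gamma S_\gamma(q)$ solves

$$-\Delta z+D_\gamma z=3\lambda_\gamma=D_\gamma v_\gamma/\gamma .$$

Hence $\gamma\,\partial_\gamma F_\gamma(q)=(u_\gamma-u_d,z)=\eta_\gamma$.

The function $z$ minimizes $\|\nabla z\|^2+\int D_\gamma(z-v_\gamma/\gamma)^2$ over $H^1_0(\Omega)$. Comparison with $v_\gamma/\gamma$ shows that this minimum is $o(1/\gamma)$. Therefore

$$\|\nabla z\|=o(\gamma^{-1/2}),\qquad\|v_\gamma(z-v_\gamma/\gamma)\|=o(1/\gamma).$$

Now apply $\gamma\,\partial_\gamma$ to (5.4) with $q=q_\gamma$ held fixed:

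$$\eta_\gamma=O\big(\|x_\gamma-\bar x\|_X\|\nabla z\|\big)+\frac1\gamma\int_\Omega\omega v_\gamma^4+4\int_\Omega\omega v_\gamma^3\,(z-v_\gamma/\gamma).$$

The first term is $o(1/\gamma)$. So is the last, since $v_\gamma^2$ is bounded in $L^2$. The middle term is $c_0/\gamma+o(1/\gamma)$. □

## 6. The remainder term of the DWR method.

Let $x_\gamma$ be a global minimizer of the penalized problem. Let $x_{\gamma,h}$ be a global minimizer of the problem whose state equation is discretized by linear finite elements, with discrete adjoint state $p_{\gamma,h}$. Write $w_\gamma=(x_\gamma,p_\gamma)$ and $w_{\gamma,h}=(x_{\gamma,h},p_{\gamma,h})$. The classical Lagrangian is

$$\mathcal L_\gamma(q,u,p)=J(q,u)-(\nabla u,\nabla p)+(q,p)+\Pi,\qquad\Pi=\big([\gamma(\psi-u)^+]^3,p\big).$$

The representation [18, Proposition 5.1], with exact weights and no iteration error, reads

$$J(x_\gamma)-J(x_{\gamma,h})=\tfrac12\mathcal L_\gamma'(w_{\gamma,h})(w_\gamma-w_{\gamma,h})+\mathcal R_{\gamma,h}.$$

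**Theorem 6.1.** *Let $\Omega=(-1,1)$, $\psi=-\frac18$, $u_d=q_d=-1$ and $\alpha=1$. Then* (P) *has a unique minimizer, which satisfies Assumptions 1 and 2. There are $c,C>0$ and a quasi-uniform sequence of meshes with $h\to0$ on which*

$$\lim_{\gamma\to\infty}|\mathcal R_{\gamma,h}|\ge ch^2,\qquad\lim_{\gamma\to\infty}|J(x_\gamma)-J(x_{\gamma,h})|\le Ch^2 .$$

*Proof. The continuous solution.* As a least supersolution, $S(q)$ is pointwise monotone and convex in $q$. Since $S(q)\ge\psi>u_d$, the functional $F$ is strongly convex. Its minimizer is therefore unique and even, and Assumption 2 holds.

Replacing $q$ by $\min(q,-1)$ does not increase $F$, so $\bar q\le-1$. Hence $\bar y$ is convex and $\bar y(t)\le\frac12((|t|-\frac12)^+)^2$. It follows that $\mathcal A=[-a,a]$ with $\frac12\le a<1$, and that $\bar\lambda\ge1$ there. So Assumption 1 holds, and $\bar\lambda=1_{\mathcal A}$ by Lemma 3.2.

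On $(a,1)$, the pair $(\bar y,\bar p)$ solves

$$Y''=1+P,\qquad-P''=Y+\tfrac78 .$$

Let $(Y,P)$ denote this solution, continued to $\mathbb R$. We have $Y(a)=Y'(a)=P(a)=0$ and $s:=P'(a)>0$. Moreover,

$$\bar\mu=\tfrac78\,1_{\mathcal A}+s(\delta_a+\delta_{-a}).$$

*The discrete solution for $\gamma=\infty$.* Let $\theta>0$ be small. For large $N$, put $h=(1-a)/(N-\theta)$ and $b=a-\theta h$. Divide $[b,1]$ and $[-1,-b]$ into $N$ elements of length $h$. Divide $[-b,b]$ into equal elements of length between $h$ and $2h$. The constants below are independent of $\theta$ and $h$.

Let $(y_h,p_h)$ be the Galerkin approximation of the linear system above on $(b,1)$, with

$$y_h(b)=p_h(b)=p_h(1)=0,\qquad y_h(1)=\tfrac18 .$$

In one dimension the nodal interpolant $I_h$ is the Ritz projection. So $(y_h-I_hY,\,p_h-I_hP)$ solves the discrete linear system with loads $O(h^2)$ and boundary values $O(\theta h)$.

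Subtract affine functions with these boundary values, test each equation with its own unknown, and add. The coupling terms cancel, which gives an $H^1$ bound $O(\theta h+h^2)$. The nodal equations then bound the jumps of the slopes, so the same estimate holds in $W^{1,\infty}$. In particular,

$$y_h'=\tfrac h2+O(\theta h+h^2),\qquad p_h'=O(1)\qquad\text{on }(b,b+h).\tag{6.1}$$

Extend $y_h,p_h$ evenly, with value zero on $[-b,b]$. Put $q_h=-1-p_h$ and $u_h=\psi+y_h$.

For small $\theta$ and $h$, the function $y_h$ is convex, and positive for $|t|>b$ by (6.1). The nodal forces $(y_h',\phi_i')-(q_h,\phi_i)$ are positive at all nodes of $[-b,b]$; at $\pm b$ they are at least $h/2+O(\theta h+h^2)$. Thus $u_h$ solves the discrete obstacle problem for $q_h$ with strict complementarity.

The discrete reduced functional is therefore differentiable at $q_h$, with gradient $q_h+1+p_h=0$. The stiffness matrix is an M-matrix, so this functional is strongly convex by the argument used for $F$. Hence $q_h$ is its unique minimizer.

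*The limit $\gamma\to\infty$.* The remainder is the error of the trapezoidal rule, to which only $\Pi$ contributes. Since $\Pi$ is homogeneous of degree four in $(y,p)$, Euler's identity gives

$$\begin{aligned}\mathcal R_{\gamma,h}={}&(\lambda_{\gamma,h},p_{\gamma,h})-(\lambda_\gamma,p_\gamma)\\&+\tfrac12\big[(\lambda_\gamma,p_{\gamma,h})-(\mu_\gamma,y_{\gamma,h})-(\lambda_{\gamma,h},p_\gamma)+(\mu_{\gamma,h},y_\gamma)\big].\end{aligned}\tag{6.2}$$

Fix $h$. Both limit problems have unique minimizers. The usual penalty argument, as in [18, Theorem 3.4], therefore gives $x_\gamma\to\bar x$ and $x_{\gamma,h}\to(q_h,u_h)$. The gradient equations and the $H^1$ bound for the adjoint states then give

$$p_{\gamma,h}\to p_h,\qquad p_\gamma\rightharpoonup\bar p\ \text{ in }H^1_0,\qquad\mu_\gamma\rightharpoonup\bar\mu\ \text{ in }H^{-1}.$$

In particular $p_\gamma\to\bar p$ uniformly. The supports of $\mu_\gamma$ stay in a compact subset of $\Omega$.

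The first two terms of (6.2) tend to zero, because $p_h$ and $\bar p$ vanish on the respective contact sets.

Since $y_h>0$ for $|t|\ge a$, the function $v_{\gamma,h}$ is supported in $\mathcal A$ for large $\gamma$. Testing the discrete state equation with a function equal to one on $\mathcal A$ bounds $\lambda_{\gamma,h}$ in $L^1$. Hence $(\lambda_{\gamma,h},p_\gamma)\to0$.

The same bound gives $\int D_{\gamma,h}\le C\gamma$, and the discrete adjoint equation gives $\int D_{\gamma,h}p_{\gamma,h}^2\le C$. By the Cauchy–Schwarz inequality and Theorem 5.2,

$$|(\mu_{\gamma,h},y_\gamma)|\le C\gamma^{1/2}\|y_\gamma\|_{L^\infty(\mathcal A)}\to0 .$$

Using (6.1) and $a-b=\theta h$, we conclude that

$$\lim_{\gamma\to\infty}\mathcal R_{\gamma,h}=\tfrac12\big[(\bar\lambda,p_h)-\langle\bar\mu,y_h\rangle\big]=-\tfrac12s\,\theta h^2\big(1+O(\theta+h)\big).$$

Fixing $\theta$ small gives the lower bound.

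*The error.* Both $q_h-\bar q$ and $u_h-\bar u$ are $O(h)$ uniformly. Expanding $J$ and using the continuous optimality system, we find

$$J(q_h,u_h)-J(\bar x)=\langle\bar\mu,y_h\rangle+(u_h',\bar p')-(q_h,\bar p)+O(h^2).$$

The first term is $O(h^2)$. Since $\bar p$ vanishes at all discrete contact nodes,

$$(u_h',\bar p')=(u_h',(I_h\bar p)')=(q_h,I_h\bar p).$$

Finally, $\|\bar p-I_h\bar p\|_{L^1}=O(h^2)$, because $\bar p''$ is a finite measure. This gives the upper bound. □

## 7. Conclusions.

The redundant constraint $\lambda\nabla(u-\psi)=0$ gives optimal control of the obstacle problem an exact quadratic Lagrangian at strictly complementary minimizers with a regular free boundary and locally smooth data. With quadratic growth, it yields local two-sided error bounds and a second-order accurate objective value, independently of any penalty parameter. It also justifies the regularization error estimator of [18] up to $o(1/\gamma)$. By contrast, the classical DWR remainder cannot in general be neglected without coupling $h$ and $\gamma$, even for a convex problem with constant data.

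We have not determined the critical coupling for that remainder, nor proved convergence of an adaptive loop driven by the new estimator. Efficiency at minimizers with biactive sets or singular free boundary points is also not covered. By Remark 1, kinks of the reduced objective will require a larger class of multipliers.

## Appendix A. Proof of Lemma 3.2.

We use boundary Schauder estimates [11, Chapters 6 and 8] and the following result of [8]. Let $U$ be a $C^{k,\sigma}$ domain, $k\ge1$. Near a boundary point, let $H>0$ be harmonic in $U$, let $\Delta w\in C^{k-1,\sigma}(\overline U)$, and let $H$ and $w$ vanish continuously on $\partial U$. Then $w/H$ is $C^{k,\sigma}$ up to the boundary near that point.

*Proof.* On $\mathcal A$ we have $\bar p=0$, so $\bar q=q_d$ and $\bar\lambda=\ell$. Since $\bar p$ is bounded, so are $\bar q$ and $\bar\lambda$. Thus $\bar y\in C^{1,\sigma}_{\rm loc}(\Omega)$, and $\nabla\bar y=0$ on $\mathcal A$. In $\mathcal I$,

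$$\Delta\bar y=\ell+\bar p/\alpha,\qquad-\Delta\bar p=\bar y+\psi-u_d .$$

For $d=1$ the lemma follows at once. For $d\ge2$, suppose that $\Gamma$ is $C^{k,\sigma}$ and that $\bar y$ is $C^{k,\sigma}$ up to $\Gamma$. This holds for $k=1$.

Schauder estimates give $\bar p\in C^{k,\sigma}$ up to $\Gamma$. Each $\partial_i\bar y$ vanishes on $\Gamma$ and has its Laplacian in $C^{k-1,\sigma}$. Hence $\bar y\in C^{k+1,\sigma}$ up to $\Gamma$. Since $\nabla\bar y=0$ and $\Delta\bar y=\ell$ on $\Gamma$, we get $D^2\bar y=\ell\,\nu\otimes\nu$ there.

Take a local positive harmonic function $H$ in $\mathcal I$ that vanishes on $\Gamma$. The quoted result gives $\nabla\bar y/H\in C^{k,\sigma}$. On $\Gamma$ this quotient equals $\ell\nu/\partial_\nu H$, where $\partial_\nu H>0$ by Hopf's lemma. Normalizing it shows that $\nu\in C^{k,\sigma}$, so $\Gamma$ is $C^{k+1,\sigma}$. Induction on $k$ completes the proof. □
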